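# A SHORT PROOF OF THE RADEMACHER BOUND FOR DOMAIN GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In domain generalisation (DG), a model is fitted to data from $n$ randomly drawn domains and evaluated on a new one. The main theorem of *An Investigation of Domain Generalization with Rademacher Complexity* bounds its risk by the training error, two Rademacher complexities and two confidence terms. The original proof treats examples and domains separately, using two symmetrisation arguments and four applications of McDiarmid's inequality. We give a proof that uses one exchange of a supremum with an expectation and one application of McDiarmid's inequality. For each domain, a random sign selects either one of its training examples or a fresh test example, which turns the generalisation gap into the conditional mean of a Rademacher sum. The resulting bound is stronger than the original: one complexity term and one confidence term disappear.

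## 1 INTRODUCTION

Training data often come from a limited number of sources, such as hospitals, cameras or users, while the trained model must serve sources that contributed no data. The standard model of this situation draws $n$ domains from an unknown environment, and then $m$ examples from each domain (2). In this model, Theorem 2 of (1) bounds the expected risk on a new domain, uniformly over a hypothesis class.

Since the sampling has two stages, it is natural to give the proof two stages. The argument of (1) first compares the training error with the true risk on the training domains, and then compares that risk with the risk on a new domain. Each comparison needs its own symmetrisation and two concentration steps. A further step replaces the unobservable domain risks by losses on single examples, and union bounds assemble the pieces.

Our contribution is a proof in which the true risks of the training domains never appear. Once the choice of domain is averaged out, a training example has the same distribution as a test example. We can therefore let a fair coin choose between the two, and the chosen example is independent of the coin. The coins then serve directly as Rademacher variables. This adapts a single-domain identity of Wang and Mao (3), and it handles both stages of sampling at once.

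In summary: (i) We prove Theorem 2 of (1), with its original constants and generality, from McDiarmid's inequality alone. (ii) The proof shows that both terms indexed by the pooled sample size $mn$ can be deleted. (iii) It needs neither a Lipschitz loss nor independence between the examples of one domain.

## 2 RELATED WORK

**Rademacher Bounds for DG** The closest work is (1), whose theorem we reprove. Gouk et al. (4) later gave a bound on the expected gap that also has one complexity term for each stage of sampling. We discuss their high-probability statement in Section 3.3. Wang et al. (5) obtain a curvature-dependent bound under geometric assumptions, and their proof also splits the gap at the true risks of the training domains. We do not make this split.

**Symmetrisation and Concentration** The usual single-domain argument introduces a ghost sample, swaps it with the training sample at random, and splits a supremum in two (6; 7). Wang and Mao (3, Lemma 4.1), working in the supersample setting of (8), instead write the expected generalisation error of an algorithm as twice the correlation between random signs and single losses. They note that this recovers the Rademacher bound in expectation. Our Equation 5 is a conditional version of their identity in which one sign stands for a whole domain. Applying McDiarmid's inequality (9) just once, to a deviation minus a data-dependent penalty, is a device that appears in Bartlett, Boucheron and Lugosi (10). We claim neither idea. What we add is their adaptation to two-stage sampling, and the resulting proof and strengthening of the DG bound.

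**Learning from Dependent Data** Hoeffding (11) treated certain dependent sums as averages of independent sums, and Usunier et al. (12) developed this approach into fractional Rademacher complexity. For DG, it suggests averaging over the $m$ samples formed by the $i$th example of every domain, and applying classical symmetrisation to each. That route also avoids the pooled terms. We have not seen it written out for this theorem, but it is the shortest alternative we know, so we include it in the comparison in Section 3.1.

## 3 BOUNDING RISK ON UNSEEN DOMAINS

**Risk and complexity.** Let $\mathcal F$ be a nonempty hypothesis class. For $z=(\vec x,y)$, write $\ell_f(z)=\ell(f(\vec x),y)\in[0,1]$. The risk on a distribution $p$ is $L_p(f)=\mathbb E_{z\sim p}[\ell_f(z)]$. Following Equation 4 of (1), the empirical Rademacher complexity on points $v_1,\dots,v_k$ is

$$\mathbb E_{\vec\sigma}\left[\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_i\ell_f(v_i)\right],\tag{1}$$

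where the $\sigma_i$ are independent uniform signs. We adopt the usual convention, implicit in (1), that the suprema we consider are measurable. Throughout, $\delta\in(0,1)$.

**Domain generalisation.** Domains $p_1,\dots,p_n$ are drawn independently from an environment $\mathcal E$. Given the domains, examples $z_{ij}\sim p_j$ are drawn independently for $1\le i\le m$ and $1\le j\le n$. Define

$$L^{\mathcal E}(f)=\mathbb E_{p\sim\mathcal E}[L_p(f)],\qquad \hat L_{p_j}(f)=\frac1m\sum_{i=1}^m\ell_f(z_{ij}),\qquad \hat L^{\mathcal E}(f)=\frac1n\sum_{j=1}^n\hat L_{p_j}(f).\tag{2}$$

The complexity $\hat{\mathcal R}_{mn}(\mathcal F)$ is Equation 1 evaluated on all the training examples. The complexity $\hat{\mathcal R}_n(\mathcal F)$ is Equation 1 evaluated on one example $u_j\sim p_j$ from each domain, as in Equations 38–40 of (1). That paper leaves open whether $u_j$ is a training example, such as $z_{1j}$, or an additional draw. Our proof covers both readings.

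Let $B_j=(z_{1j},\dots,z_{mj},u_j)$ be the block of data from domain $j$. Let $\bar p=\mathbb E_{p\sim\mathcal E}[p]$ be the law of one example from a random domain, so that $L^{\mathcal E}(f)=L_{\bar p}(f)$. With probabilities taken over both domains and examples, the sampling scheme has two immediate properties:

- **(a)** The blocks $B_1,\dots,B_n$ are independent.
- **(b)** Each entry of each block has marginal law $\bar p$.

### 3.1 Generalisation Bound

The result we set out to prove is the following.

**Theorem 1** (Theorem 2 of (1))**.** *Let $\ell$ be 1-Lipschitz with values in $[0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$L^{\mathcal E}(f)\le\hat L^{\mathcal E}(f)+2\hat{\mathcal R}_{mn}(\mathcal F)+2\hat{\mathcal R}_n(\mathcal F)+3\sqrt{\frac{\ln(4/\delta)}{2mn}}+3\sqrt{\frac{\ln(4/\delta)}{2n}}.\tag{3}$$

We obtain it from a stronger statement.

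**Theorem 2.** *Let $\ell$ be any loss with values in $[0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$L^{\mathcal E}(f)\le\hat L^{\mathcal E}(f)+2\hat{\mathcal R}_n(\mathcal F)+3\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{4}$$

Appendix A contains the complete proof of both theorems.

**Discussion** The table counts the steps of each argument with symmetrisation written out in full. The five inequalities in the first column are Equations 16, 18, 34, 36 and 38 of (1). The middle column is the route through (11; 12) described in Section 2. It uses one inequality for the averaging and two for symmetrisation.

| | Proof in (1) | Averaging, then symmetrisation | Appendix A |
| --- | --- | --- | --- |
| Inequalities used to bound the mean gap | 5 | 3 | 1 |
| Distributional identities that introduce signs | 2 | 1 | 1 |
| Applications of McDiarmid's inequality | 4 | 2, or 1 with the device of (10) | 1 |

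Our proof uses only properties (a) and (b), so the examples within a domain may be arbitrarily dependent. It also allows fixed unequal sample sizes $m_j$: replace $m$ by $m_j$ in the definitions of $\hat L_{p_j}$ and of the index $I_j$ in Appendix A.

The absence of $m$ from the penalty in Equation 4 does not mean that extra examples are useless. Because $\hat{\mathcal R}_n$ is computed on single examples, it already accounts for noise within domains. Equation 3 pays for that noise a second time.

### 3.2 Excess Risk of ERM

The same argument strengthens Corollary 1 of (1), which concerns empirical risk minimisation (ERM). Let $\hat f$ minimise $\hat L^{\mathcal E}$ over $\mathcal F$, and let $f^*$ minimise $L^{\mathcal E}$.

**Corollary 1.** *With probability at least $1-\delta$,*

$$\mathbb E\big[L^{\mathcal E}(\hat f)-L^{\mathcal E}(f^*)\big]\le2\,\mathbb E\big[\hat{\mathcal R}_n(\mathcal F)\big]\le2\hat{\mathcal R}_n(\mathcal F)+2\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

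Only the last expression is random. The derivation is in Appendix B.

### 3.3 The Order of the Confidence Term

The confidence term in Theorem 2 cannot be made to vanish as $m$ grows. Take inputs in $\{-1,+1\}$, the constant label $+1$, the zero–one loss, and the single hypothesis $f(x)=x$. Let $\mathcal E$ be uniform on the two domains that each put all their mass on one input. Every Rademacher complexity is then zero. Also $L^{\mathcal E}(f)=1/2$, and $n\hat L^{\mathcal E}(f)$ is $\mathrm{Binomial}(n,1/2)$ for every $m$. By the central limit theorem, the gap exceeds $1/(2\sqrt n)$ with probability above $0.15$ for all large $n$. A term of order $n^{-1/2}$ is therefore necessary.

**Discussion** The high-probability bound stated in Section 4.1.1 of (4) has $5\sqrt{\ln(3/\delta)/(2mn)}$ as its only confidence term. The example above satisfies its covariate shift assumption. Taking $\delta=0.1$, fixing a large $n$ and letting $m\to\infty$ shows that this variant cannot hold as stated. The example does not affect Theorem 1 or the in-expectation bound of (4).

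## 4 CONCLUSION

The DG bound of (1) does not require separate analyses of examples and domains. One random sign per domain bounds the mean generalisation gap, and one concentration step over independent domains gives the high-probability statement. The argument recovers the original theorem in full and shows that two of its four penalty terms are unnecessary.

## REFERENCES

(1) *An Investigation of Domain Generalization with Rademacher Complexity.* Manuscript.

(2) G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*, 2011.

(3) Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023. arXiv:2302.02432.

(4) H. Gouk, O. Bohdal, D. Li and T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.

(5) X. Wang, L. Bai, X. Yang and R. Y. D. Xu. Extending Rademacher complexity-based generalization theory to domain generalization. arXiv:2611.25650, 2026.

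(6) P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

(7) M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning.* Second edition, MIT Press, 2018.

(8) T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

(9) C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

(10) P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

(11) W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

(12) N. Usunier, M.-R. Amini and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

## A PROOF OF THEOREMS 1 AND 2

We quote one result, which the proof in (1) also quotes.

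**McDiarmid's inequality** (9)**.** *Let $B_1,\dots,B_n$ be independent. Suppose the real-valued measurable function $G=G(B_1,\dots,B_n)$ changes by at most $c$ whenever one argument is replaced. Then $G\le\mathbb E[G]+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

*Proof of Theorem 2.* Write $S=(B_1,\dots,B_n)$ and $\Phi=\sup_{f\in\mathcal F}\big(L^{\mathcal E}(f)-\hat L^{\mathcal E}(f)\big)$.

For each $j$, draw a uniform sign $\sigma_j$, a uniform index $I_j\in\{1,\dots,m\}$ and an example $z'_j\sim\bar p$, all independent of one another and of $S$. Set

$$w_j=\begin{cases}z'_j&\text{if }\sigma_j=+1,\\ z_{I_j,j}&\text{if }\sigma_j=-1.\end{cases}$$

Each case has probability $1/2$, so for every $f$,

$$\mathbb E\big[2\sigma_j\ell_f(w_j)\mid S\big]=L^{\mathcal E}(f)-\hat L_{p_j}(f).\tag{5}$$

If we condition instead on the signs and indices, then by (a) and (b) the $w_j$ are independent with law $\bar p$, whatever values we condition on. Hence $(w_1,\dots,w_n)$ is independent of $\vec\sigma$ and has the same law as $(u_1,\dots,u_n)$. Averaging Equation 5 over $j$ and using $\sup\mathbb E\le\mathbb E\sup$ gives

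$$\mathbb E[\Phi]=\mathbb E\left[\sup_{f\in\mathcal F}\mathbb E\Big[\frac2n\sum_{j=1}^n\sigma_j\ell_f(w_j)\,\Big|\,S\Big]\right]\le\mathbb E\left[\sup_{f\in\mathcal F}\frac2n\sum_{j=1}^n\sigma_j\ell_f(w_j)\right]=2\,\mathbb E\big[\hat{\mathcal R}_n(\mathcal F)\big].\tag{6}$$

Thus $G=\Phi-2\hat{\mathcal R}_n(\mathcal F)$ has mean at most zero.

Since losses lie in $[0,1]$, replacing one block changes each $\hat L^{\mathcal E}(f)$ and each $\frac1n\sum_j\sigma_j\ell_f(u_j)$ by at most $1/n$. It therefore changes each of $\Phi$ and $\hat{\mathcal R}_n(\mathcal F)$ by at most $1/n$, and $G$ by at most $3/n$. By (a), McDiarmid's inequality applies with $c=3/n$. With probability at least $1-\delta$ we get $G\le3\sqrt{\ln(1/\delta)/(2n)}$, which is Equation 4 for all $f$ simultaneously. $\square$

*Proof of Theorem 1.* The supremum in Equation 1 is at least its value at any fixed $f$, and that value has mean zero over the signs. So $\hat{\mathcal R}_{mn}(\mathcal F)\ge0$. Since also $\ln(1/\delta)\le\ln(4/\delta)$, the right side of Equation 4 is at most the right side of Equation 3 on every sample. $\square$

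## B PROOF OF COROLLARY 1

*Proof.* By the definitions of $\Phi$ and $\hat f$,

$$L^{\mathcal E}(\hat f)\le\hat L^{\mathcal E}(\hat f)+\Phi\le\hat L^{\mathcal E}(f^*)+\Phi.$$

Property (b) gives $\mathbb E[\hat L^{\mathcal E}(f^*)]=L^{\mathcal E}(f^*)$. Taking expectations and using Equation 6 proves the first inequality. The second is McDiarmid's inequality for $-2\hat{\mathcal R}_n(\mathcal F)$ with $c=2/n$. $\square$
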